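# Tight Bounds on the Power of Bounded Preemption under Precedence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider scheduling precedence-constrained jobs on $m$ identical parallel machines when each job may be preempted at most $k$ times. For every $m$ and every $k\ge1$, we prove that the worst-case ratio of the optimal makespan under this restriction to the optimal makespan with unlimited preemption is exactly $1/(1-(1-\frac1m)^m)$. In the worst case, therefore, one preemption per job is as good as any fixed number. We then allow release dates, and show that any preemptive schedule can be converted to one with at most one preemption per job while every completion time grows by a factor of at most $\frac{e}{e-1}+O(\sqrt{\log m/m})$. This is best possible as $m\to\infty$, even for the average completion time.

## 1 Introduction

How much does a scheduler gain by being allowed to interrupt jobs? Phillips, Schulz, Shmoys, Stein and Wein [13] studied this question for the average completion time of jobs with release dates on identical parallel machines. They showed that forbidding preemption costs a factor of at most $\frac73$, and Schulz and Skutella [16] lowered this to 2. For the weighted problem on one machine, the exact factor is $\frac{e}{e-1}$ [5, 7]. One motivation given in [13] is that preemptions are costly. It is then natural to ask how quickly the loss disappears when each job is granted a small number of them. We answer this question for jobs with precedence constraints.

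We are given jobs $1,\dots,n$ with processing times $p_j>0$, a partial order $\prec$, and $m$ identical machines. A *schedule* $S$ assigns to each job $j$ a finite union of half-open time intervals of total length $p_j$. At most $m$ jobs may run at any time, and if $i\prec j$ then $i$ must finish before $j$ starts. We write $C_j^S$ for the completion time of $j$, and call $\max_jC_j^S$ the *makespan*. Release dates are present only where we say so.

A schedule is *$k$-preemptive* if every job runs in at most $k+1$ intervals. Interval graphs are perfect, so each of these intervals can be assigned to a single machine. For a given instance, let $\mathrm{OPT}_k$ be the optimal makespan of a $k$-preemptive schedule, and let $\mathrm{OPT}_\infty$ be the optimal makespan without any restriction.

The case $k=0$ is classical. Graham's analysis of list scheduling [8] gives $\mathrm{OPT}_0\le(2-\frac1m)\mathrm{OPT}_\infty$. Liu [10] conjectured that the correct factor is $\frac{2m}{m+1}$, which is attained by $m+1$ equal independent jobs. Coffman and Garey [6] proved this for $m=2$, and Hong and Leung [9] proved it for unit jobs and for trees.

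Less is known for $k\ge1$. Without precedence constraints, McNaughton's rule [11] gives $\mathrm{OPT}_1=\mathrm{OPT}_\infty$. Limits on the number of preemptions have been studied for independent jobs by Braun and Schmidt [4] and by Shachnai, Tamir and Woeginger [17], and for throughput with deadlines by Alon, Azar and Berlin [1]. A different restriction, forbidding migration, was recently analyzed for machine minimization by Megow and Zondervan [12]. For general precedence constraints, $m\ge3$ and fixed $k\geq 1$, we know of no published upper bound on $\mathrm{OPT}_k/\mathrm{OPT}_\infty$ below Graham's.

Let
$$\rho_m=\frac{1}{1-(1-1/m)^m}.$$
Thus $\rho_2=\frac43$, $\rho_3=\frac{27}{19}$, and $\rho_m$ increases to $\frac e{e-1}\approx1.582$. Our results are as follows.

- Every instance satisfies $\mathrm{OPT}_1\le\rho_m\,\mathrm{OPT}_\infty$ (Theorem 3.3).

- For every $m$ and $k$, there are series-parallel instances on which $\mathrm{OPT}_k/\mathrm{OPT}_\infty$ is at least $\rho_m-\epsilon$, for any $\epsilon>0$. Hence the worst-case ratio equals $\rho_m$ for all $k\ge1$ (Theorem 3.5).

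- With release dates and precedence constraints, every schedule $P$ can be converted to a 1-preemptive schedule $S$ with $C_j^S\le(\frac e{e-1}+O(\sqrt{\log m/m}))\,C_j^P$ for all $j$ simultaneously (Theorem 3.9). For every $k\ge1$, the worst-case ratio for the average completion time, weighted or not, therefore tends to $\frac e{e-1}$ as $m\to\infty$ (Corollary 3.10).

The loss thus does not decay with $k$. For $m\ge3$ we have $\rho_m<\frac{2m}{m+1}$, so the first preemption strictly improves the worst case, and no later one improves it further. For $m=2$, our lower bound equals the Coffman–Garey bound for nonpreemptive schedules, so no fixed number of preemptions improves the worst case at all.

These are structural results, and we do not claim polynomial running times. The exact formula for finite $m$ concerns the makespan without release dates. We do not settle the case $k=0$.

Our main upper bound comes from a greedy algorithm, Fill. It changes the lengths of the time slots of a preemptive schedule and then gives each job the least loaded part of its window. Its insertion step resembles the wrap-around rules of McNaughton [11] and Sahni [15]. The analysis ends with a recurrence familiar from greedy throughput maximization [3]. The difficulty lies in choosing the slot lengths, since stretching one slot changes where jobs are placed in the others. We choose them all at once by a fixed-point argument. Section 2 presents Fill and this argument, and Section 3 derives the three results.

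## 2 The Algorithm Fill

Let $P$ be a schedule of makespan $C$. Choose times $0=x_0<x_1<\dots<x_q=C$ so that the set of running jobs is constant in each *slot* $[x_{s-1},x_s)$, and let $c_s=x_s-x_{s-1}$. For each idle machine in slot $s$, add an unconstrained dummy job of length $c_s$ that runs there. The dummy jobs are deleted at the end. We may thus assume that exactly $m$ jobs run in every slot, so that $\sum_jp_j=mC$.

Let $A_j$ be the set of slots in which $P$ runs job $j$, and let $f_j$ and $g_j$ be the first and last of them. Number the jobs so that $f_1\le\dots\le f_n$.

A vector $\ell\in\mathbb R_{\ge0}^q$ assigns new lengths to the slots. Put $t_s=\ell_1+\dots+\ell_s$, $I_s=[t_{s-1},t_s)$ and $T=t_q$. The *window* of job $j$ is
$$W_j=[R_j,D_j)=[t_{f_j-1},\,t_{g_j}).$$
If $i\prec j$, then $g_i<f_j$ and so $D_i\le R_j$. Keeping every job in its window therefore enforces the precedence constraints.

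> **Algorithm Fill**
>
> **Input:** Slot lengths $\ell$.
>
> **Output:** A set $B_j\subseteq W_j$ of processing times for each job $j$.
>
> Set $L_0(t)=0$ for all $t$. For $j=1,\dots,n$:
>
> 1. Let $V_j=\{t\in W_j: L_{j-1}(t)<m\}$.
> 2. Order the times in $V_j$ by increasing load $L_{j-1}(t)$, breaking ties in favor of earlier times. Let $B_j$ be the initial part of measure $\min\{p_j,|V_j|\}$.
> 3. Set $L_j=L_{j-1}+\mathbf 1_{B_j}$.

Figure 1: The algorithm Fill

The algorithm is given in Figure 1. We write $L=L_n$ for the final load, which never exceeds $m$. Let
$$\nu_s=|\{t\in I_s:L(t)<m\}|$$
be the amount of time in slot $s$ at which some machine is idle. The output is a schedule provided that $|V_j|\ge p_j$ for every $j$.

**Lemma 2.1** *Each $B_j$ is a union of at most two intervals. The quantities $|V_j|$ and $\nu_s$ are continuous functions of $\ell$.*

**Proof.** We show by induction on $j$ that there are continuous functions $F_1\ge\dots\ge F_m\ge R_j$ of $\ell$ such that
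$$\{t\ge R_j:L_{j-1}(t)\ge i\}=[R_j,F_i),\qquad i=1,\dots,m. \tag{1}$$
For $j=1$, take $F_i=R_1$.

Assume (1), and put $G_0=D_j$ and $G_i=\min\{F_i,D_j\}$. For $0\le i<m$, the times in $W_j$ with load $i$ form the interval $[G_{i+1},G_i)$. From this interval Fill takes $[G_{i+1},G_{i+1}+y_i)$, where
$$y_i=\min\{G_i-G_{i+1},\ (p_j-(D_j-G_i))^+\}.$$
The load levels that it takes entirely form one interval ending at $D_j$, and it takes at most one further level in part. Hence $B_j$ consists of at most two intervals.

If $y_i>0$, then $G_{i+1}<D_j$, and so $G_{i+1}=F_{i+1}$. It follows, whether or not $y_i>0$, that
$$\{t\ge R_j:L_j(t)\ge i+1\}=[R_j,F_{i+1}+y_i).$$
Since $R_{j+1}\ge R_j$, statement (1) holds for job $j+1$ with $\max\{R_{j+1},F_{i+1}+y_i\}$ in place of $F_{i+1}$. These functions are again continuous.

Finally, $|V_j|=D_j-G_m$ is continuous. So is $\nu_s$, because $L$ is a sum of $mn$ indicator functions of intervals whose endpoints depend continuously on $\ell$. ∎

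Call job $j$ *tight* if $|V_j|=p_j$. A tight job has $B_j=V_j$.

**Lemma 2.2** *There is a vector $\ell$ for which*

*(a) $|V_j|\ge p_j$ for every job $j$;*

*(b) $\nu_s\le c_s$ for every slot $s$; and*

*(c) every time in $[0,T)$ lies in the window of a tight job.*

**Proof.** Let $\Delta_s=\max\{p_j-|V_j|: f_j\le s\le g_j\}$, and define
$$\Psi_s(\ell)=\max\{0,\ \ell_s+\min\{c_s-\nu_s,\ \Delta_s\}\}.$$
By Lemma 2.1, the map $\Psi$ is continuous. Fill schedules at most $mC$ units of work, so the time $\ell_s-\nu_s$ in slot $s$ at which all machines are busy is at most $C$. Hence $0\le\Psi_s\le c_s+C\le2C$. By Brouwer's theorem, $\Psi$ has a fixed point $\ell$ in the cube $[0,2C]^q$. At this point,
$$\min\{c_s-\nu_s,\Delta_s\}\le0\ \text{ for every } s,\ \text{ with equality if }\ell_s>0. \tag{2}$$

Suppose that $|V_j|<p_j$ for some $j$. For $f_j\le s\le g_j$ we then have $\Delta_s>0$, and so $\nu_s\ge c_s$ by (2). The set $V_j$ contains every time in $W_j$ at which $L<m$. Thus
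$$|V_j|\ge\sum_{s=f_j}^{g_j}\nu_s\ge\sum_{s=f_j}^{g_j}c_s\ge p_j,$$
a contradiction. This proves (a), and shows that $\Delta_s\le0$ for all $s$.

If $\ell_s=0$, then $\nu_s=0$ and $I_s$ is empty. If $\ell_s>0$, then equality in (2) gives $\nu_s\le c_s$ and $\Delta_s=0$. This proves (b) and (c). ∎

## 3 Bounded and Unbounded Preemption

### 3.1 The Makespan with One Preemption per Job

Fix $\ell$ as in Lemma 2.2. Then Fill produces a 1-preemptive schedule that ends by time $T$. We bound $T$ by showing that this schedule cannot spend much time at any low load.

Fix $i\in\{1,\dots,m-1\}$, and let
$$E=\{t\in[0,T):L(t)\le i\}.$$
Call job $j$ *loose* if there is a time in $W_j\cap E$ at which it does not run. A tight job is never loose, since $W_j\cap E\subseteq V_j=B_j$.

**Lemma 3.1** *At most $i$ loose jobs run at any time.*

**Proof.** Suppose that $i+1$ loose jobs run at time $t'$, and let $j$ be the one with the largest index. Then $L_{j-1}(t')\ge i$. Choose $t\in W_j\cap E$ with $t\notin B_j$. Since $L_{j-1}(t)\le L(t)\le i<m$, we have $t\in V_j$, and so Fill preferred $t'$ to $t$. This is possible only if
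$$L_{j-1}(t')=L_{j-1}(t)=L(t)=i\quad\text{and}\quad t'<t. \tag{3}$$

By Lemma 2.2(c), there is a tight job $z$ with $t\in W_z$. It runs at $t$, because $L(t)<m$. By (3), every job that runs at $t$ has index less than $j$. Hence $z<j$, and
$$R_z\le R_j\le t'<t<D_z.$$
Moreover, $L_{z-1}(t')\le L_{j-1}(t')<m$. Thus $t'\in V_z=B_z$.

Job $z$ is not loose. Together with the other $i$ loose jobs that run at $t'$, it gives $L_{j-1}(t')\ge i+1$, which contradicts (3). ∎

For $i=1,\dots,m$, let $U_i=\int_0^T\min\{L(t),i\}\,dt$.

**Lemma 3.2** *For $i=1,\dots,m-1$, we have $U_{i+1}\ge T+(1-\frac1m)U_i$.*

**Proof.** Let $e_s=|E\cap I_s|$. By Lemma 2.2(b), $e_s\le\nu_s\le c_s$. Since $P$ runs exactly $m$ jobs in every slot,
$$m|E|=\sum_j\sum_{s\in A_j}e_s.$$
If $j$ is loose, we bound the inner sum by $\sum_{s\in A_j}c_s=p_j=|B_j|$. If $j$ is not loose, we bound it by $|W_j\cap E|=|B_j\cap E|$. Lemma 3.1 now gives
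$$m|E|\le\sum_j|B_j\cap E|+\sum_{j\text{ loose}}|B_j\setminus E|\le\int_EL(t)\,dt+i\,(T-|E|)=U_i.$$
The lemma follows because $U_{i+1}=U_i+T-|E|$. ∎

At every time in $[0,T)$, either a tight job runs or all machines are busy. Hence $U_1=T$. Also $U_m=\sum_jp_j=mC$. Applying Lemma 3.2 repeatedly, we obtain
$$mC=U_m\ge T\sum_{i=0}^{m-1}\Big(1-\frac1m\Big)^i=\frac{mT}{\rho_m}.$$

**Theorem 3.3** *If precedence-constrained jobs have a schedule of makespan $C$ on $m$ identical machines, then they have a schedule of makespan at most $\rho_mC$ in which every job is preempted at most once.*

### 3.2 A Matching Lower Bound

Fix $m\ge2$, $k\ge0$, a number $\sigma\in(0,1)$, and $N=\lceil2(k+1)m/\sigma^2\rceil$. We define series-parallel instances $\mathcal G_0,\mathcal G_1,\dots$ recursively.

The instance $\mathcal G_0$ consists of $m$ independent unit jobs. The instance $\mathcal G_{d+1}$ has two parts.

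- There are $N$ *blocks* in series, so that every job of a block precedes every job of the next. A block consists of a *separator* job of length $\sigma/N$, which precedes a copy of $\mathcal G_d$ with all lengths multiplied by $(1-\sigma)/N$.
- There are $m-1$ *long* jobs of length $\sigma$, unrelated to all other jobs.

Each $\mathcal G_d$ has total work $m$. It also has a schedule of makespan 1 on $m$ machines: run the long jobs alongside the separators, and schedule each copy recursively. Hence $\mathrm{OPT}_\infty=1$.

A long job with few preemptions cannot follow this pattern. To overlap many separators, it must take a machine away from the copies between them. We therefore analyze $\mathcal G_d$ on every number of machines. For $1\le a\le m$, let $T_d(a)$ be the optimal makespan of a $k$-preemptive schedule of $\mathcal G_d$ on $a$ machines. Note that $T_d(a)\ge m/a\ge1$. Put $\kappa=1-\frac1m$ and $u(a)=1-\kappa^a$.

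**Lemma 3.4** *Let $\delta_d=(1-\sigma)^d+2m\sigma$. Then $T_d(a)\ge1/u(a)-\delta_d$ for all $d\ge0$ and $1\le a\le m$.*

**Proof.** Since $\kappa^{-a}\ge1+a/m$, we have $1/u(a)\le1+m/a$. This proves the case $d=0$.

Assume the lemma for $d$, and consider a $k$-preemptive schedule of $\mathcal G_{d+1}$ on $a$ machines, with makespan $T$. Let $\lambda=\kappa^{a-1}/(m\,u(a))$, so that $(m-1)\lambda=1/u(a)-1$. The increments of $u$ are decreasing, and $u(a)-u(a-1)=\lambda u(a)$. Hence
$$0\le u(a-b)\le(1-\lambda b)\,u(a),\qquad b=0,\dots,a. \tag{4}$$
In particular, $\lambda\le1$.

Let $b(t)\le a$ be the number of long jobs that run at time $t$. Since $\int b(t)\,dt=(m-1)\sigma$,
$$T=\sigma\Big(\frac1{u(a)}-1\Big)+\int_0^T(1-\lambda b(t))\,dt. \tag{5}$$
By (4), the integrand is nonnegative.

The *span* of a block is the interval from the start of its separator to the completion of its last job. The spans are disjoint. Call a block *good* if $b(t)$ is constant on its span. The function $b(t)$ changes at most $2(k+1)(m-1)$ times, so at least $(1-\sigma^2)N$ blocks are good.

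Consider a good block on which $b(t)=b$. Its jobs use at most $a-b$ machines at a time, so $a-b\geq1$ and its span has length at least
$$\frac{\sigma+(1-\sigma)T_d(a-b)}N\ge\frac1N. \tag{6}$$
By (4) and the induction hypothesis, the block contributes at least
$$\frac1N\Big(\sigma+\frac{1-\sigma}{u(a)}-(1-\sigma)\delta_d-\sigma\lambda b\Big)$$
to the integral in (5).

By (6), the values $b/N$ of the good blocks sum to at most $\int b(t)\,dt\le m\sigma$. Also $\sigma+(1-\sigma)/u(a)\le m$, since $u(a)\ge1/m$. Summing over the good blocks, we obtain
$$\begin{aligned}
T&\ge\sigma\Big(\frac1{u(a)}-1\Big)+(1-\sigma^2)\Big(\sigma+\frac{1-\sigma}{u(a)}\Big)-(1-\sigma)\delta_d-m\sigma^2\\
&\ge\frac1{u(a)}-(1-\sigma)\delta_d-2m\sigma^2\\
&=\frac1{u(a)}-\delta_{d+1}. \qquad ∎
\end{aligned}$$

Take $a=m$, and note that $1/u(m)=\rho_m$. Choosing first $\sigma$ small and then $d$ large makes $\delta_d$ as small as we wish. The case $m=1$ is trivial. Together with Theorem 3.3, this gives our main result.

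**Theorem 3.5** *For every $m\ge1$ and every $k\ge1$, the supremum of $\mathrm{OPT}_k/\mathrm{OPT}_\infty$ over all instances with precedence constraints on $m$ identical machines is exactly $\rho_m$. The supremum is the same over series-parallel instances.*

The choice of $\sigma$ and $d$ does not depend on $k$, and for fixed $m$, $\sigma$ and $d$ the instance has $O(k^d)$ jobs. So for all $m$ and $\epsilon>0$ there is a $\gamma>0$ such that even $n^\gamma$ preemptions per job do not guarantee a ratio below $\rho_m-\epsilon$.

### 3.3 Completion Times and Release Dates

We now give each job a release date $r_j\ge0$, and aim to control every completion time. Let $P$ be a feasible schedule, with slots and windows as in Section 2. If $\ell_s\ge c_s$ for all $s$, then $R_j\ge r_j$, so the windows also enforce the release dates.

The conversion has three steps. We construct a fractional schedule in which the rate of each job is nondecreasing, round it randomly, and then remove the small overload caused by rounding.

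**Lemma 3.6** *There are slot lengths $\ell_s\ge c_s$ and step functions $\varphi_j:[0,\infty)\to[0,1]$ such that*

*(a) $\varphi_j$ vanishes outside $W_j$, is nondecreasing on $[0,D_j)$, and has integral $p_j$;*

*(b) $\sum_j\varphi_j(t)\le m$ for all $t$; and*

*(c) $D_j\le\frac e{e-1}C_j^P$ for every job $j$.*

**Proof.** Let $a_{js}=c_s$ if $s\in A_j$, and let $a_{js}=0$ otherwise. Consider the following program, in which $y_{js}$ is the work done on job $j$ in slot $s$ and is fixed to zero for $s>g_j$:
$$\begin{array}{ll}
\text{minimize}& m\sum_s\ell_s+\sum_{j,s}y_{js}\ln(y_{js}/\ell_s)\\[2pt]
\text{subject to}&\sum_{r\le s}y_{jr}\le\sum_{r\le s}a_{jr}\quad\text{for all }j,s,\\[2pt]
&\sum_sy_{js}=p_j\quad\text{for all }j,\\[2pt]
&y_{js}\ge0,\quad\ell_s\ge c_s\quad\text{for all }j,s.
\end{array}$$
Here $0\ln0=0$. The program is feasible, $y$ is bounded, and the objective is continuous and tends to infinity with $\ell$. Hence a minimum exists. At a minimum, let $\varphi_j$ take the value $\varphi_{js}=y_{js}/\ell_s$ on $I_s$.

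Optimality in $\ell_s$ gives $\ell_s=\max\{c_s,\frac1m\sum_jy_{js}\}$. This proves (b), and shows that
$$\sum_j\varphi_{js}=m\quad\text{whenever }z_s:=\ell_s-c_s>0. \tag{7}$$

Moving a small amount of a job from a slot where its rate is higher to one where it is lower strictly decreases the objective. For $s<g_j$, available work can always be moved from slot $s$ to slot $s+1$. It can be moved in the other direction if the prefix constraint at $s$ is slack. Hence the rates are nondecreasing up to slot $g_j$, and the prefix constraint is tight wherever they increase.

The slots $1,\dots,g_j$ therefore split into *runs* of constant rate. If a run of rate $\varphi$ starts at slot $\alpha$, then
$$\varphi\sum_{r=\alpha}^s\ell_r\le\sum_{r=\alpha}^sa_{jr}\qquad\text{for each }s\text{ in the run.} \tag{8}$$
In particular, $\varphi\le1$. The prefix constraints also force $y_{js}=0$ for $s<f_j$. This proves (a).

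For (c), fix a slot $v$ and let $Z=z_1+\dots+z_v=t_v-x_v$. It suffices to show that $Z\le x_v/(e-1)$, and we may assume that $Z>0$. We use a one-sided maximal function, as in Riesz's rising sun lemma [14]. For $s\le v$, let
$$\mu_s=\max_{s\le r\le v}\frac{z_s+\dots+z_r}{\ell_s+\dots+\ell_r}\in[0,1).$$

Consider a run of job $j$ with rate $\varphi$, and let $\alpha,\dots,\beta$ be its slots up to $v$. The sequence $\bar\mu_s=\min\{\mu_\alpha,\dots,\mu_s\}$ is nonnegative and nonincreasing. Summation by parts and (8) give
$$\sum_{s=\alpha}^\beta a_{js}\mu_s\ge\sum_{s=\alpha}^\beta a_{js}\bar\mu_s\ge\varphi\sum_{s=\alpha}^\beta\ell_s\bar\mu_s\ge\varphi\sum_{s=\alpha}^\beta z_s.$$
For the last inequality, split $\alpha,\dots,\beta$ into maximal ranges on which $\bar\mu$ is constant. On a range that starts at $r$, this constant is $\mu_r$, which is at least the ratio of $\sum z_s$ to $\sum\ell_s$ over the range.

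We sum over all runs and all jobs, and use (7) and $\sum_ja_{js}=mc_s$. This gives
$$Z\le\sum_{s\le v}c_s\mu_s. \tag{9}$$

Now fix $\theta\in(0,1)$. Take the first slot with $\mu_s>\theta$, together with a range $s,\dots,r$ that attains $\mu_s$, and repeat after slot $r$. This covers all slots with $\mu_s>\theta$ by disjoint ranges, each of which satisfies $\sum c_s<\frac{1-\theta}\theta\sum z_s$. Hence
$$\sum_{s\le v:\ \mu_s>\theta}c_s\le\min\Big\{x_v,\ \frac{1-\theta}\theta Z\Big\}.$$
Integrating over $\theta$ and applying (9), we obtain
$$Z\le\int_0^1\min\Big\{x_v,\ \frac{1-\theta}\theta Z\Big\}\,d\theta=Z\ln\Big(1+\frac{x_v}Z\Big).$$
Thus $x_v/Z\ge e-1$, as required. ∎

The next lemma shows that a nondecreasing rate can be realized with one preemption.

**Lemma 3.7** *Let $\varphi:[\alpha,\beta)\to[0,1]$ be a nondecreasing step function with integral $p$. There is a random set $B\subseteq[\alpha,\beta)$, always a union of at most two intervals of total length $p$, such that $\Pr[t\in B]=\varphi(t)$ for all $t$.*

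**Proof.** The nondecreasing $[0,1]$-valued step functions with the same steps and the same integral form a polytope. A vertex takes at most one value strictly between 0 and 1, since two such values could be perturbed in either direction while preserving the integral. By taking a convex combination, we may assume that $\varphi$ is a vertex.

Then $\varphi$ equals 0 on $[\alpha,\alpha')$, equals some $\theta$ on $[\alpha',\beta')$, and equals 1 on $[\beta',\beta)$, where any of these intervals may be empty. Regard $[\alpha',\beta')$ as a circle, and choose a uniformly random arc of length $\theta(\beta'-\alpha')$. Let $B$ be the union of this arc and $[\beta',\beta)$. If the arc wraps around, then one of its two parts ends at $\beta'$ and merges with $[\beta',\beta)$. In either case, $B$ consists of at most two intervals. ∎

Independent rounding may cause more than $m$ jobs to overlap. This can be repaired without further preemptions.

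**Lemma 3.8** *Let $[\alpha_h,\beta_h)$ be finitely many nonempty intervals in $[0,\infty)$, and let $w(t)$ be the number that contain $t$. The intervals can be translated to the right so that at most $m$ overlap at any time, originally disjoint intervals stay disjoint and keep their order, and interval $h$ ends by time*
$$\beta_h+\int_0^{\beta_h}(w(t)-m+1)^+\,dt.$$

**Proof.** Number the intervals in nondecreasing order of $\alpha_h$. Say that $h$ is *in excess* at a time $t\in[\alpha_h,\beta_h)$ if at least $m-1$ lower-numbered intervals contain $t$. Exactly $(w(t)-m+1)^+$ intervals are in excess at $t$. All lower-numbered intervals start by time $\alpha_h$, so the times at which $h$ is in excess form an initial part $[\alpha_h,\alpha'_h)$ of it. At most $m-1$ of the remaining parts $[\alpha'_h,\beta_h)$ contain any given time.

For each $h$, insert into the time axis at the point $\alpha'_h$ a gap of length $\alpha'_h-\alpha_h$. Gaps at the same point are ordered by index. Reserve for $h$ its own gap. If $\alpha'_h<\beta_h$, extend this reservation up to the new position of $\beta_h$, stopping before any gaps inserted there. The reservation is an interval of length at least $\beta_h-\alpha_h$, and we place $h$ at its start.

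Consider the new position of a time $t$, or a gap inserted at $t$. Apart from the owner of the gap, only intervals with $t\in[\alpha'_h,\beta_h)$ can hold a reservation there. Hence at most $m$ reservations overlap.

If $\beta_h\le\alpha_{h'}$, then $h<h'$, and the reservation of $h$ ends no later than the start of the gap of $h'$. Finally, the gaps inserted at or before $\beta_h$ have total length at most the stated integral. ∎

We now combine the three lemmas.

**Theorem 3.9** *Let $m\ge9$ and $\epsilon=\sqrt{4\ln m/m}$. For every schedule $P$ of jobs with release dates and precedence constraints on $m$ identical machines, there is a feasible 1-preemptive schedule $S$ such that, for every job $j$,*
$$C_j^S\le\frac{1+2\epsilon}{(1-\epsilon)^2}\cdot\frac e{e-1}\,C_j^P.$$

**Proof.** Note that $\epsilon<1$. Take the rates from Lemma 3.6, and put $\gamma=(1-\epsilon)^{-2}$ and $D'_j=\gamma D_j$. The function $(1-\epsilon)\varphi_j(t/\gamma)$ has integral $p_j/(1-\epsilon)$. Set it to zero on an initial interval that carries an $\epsilon$ fraction of this integral, and call the result $\varphi'_j$.

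The function $\varphi'_j$ has integral $p_j$ and is nondecreasing on $[0,D'_j)$. Because the original rate is nondecreasing, $\varphi'_j$ vanishes outside
$$W'_j=[\max\{\gamma R_j,\ \epsilon D'_j\},\ D'_j).$$
These windows enforce the release dates and the precedence constraints.

Apply Lemma 3.7 to each $\varphi'_j$ on $W'_j$, independently for different jobs. Let $w(t)$ be the resulting load. It is a sum of independent indicators with mean at most $(1-\epsilon)m$. Using $(x+1)^+\le\epsilon^{-1}e^{\epsilon x}$ and $(1-\epsilon)e^\epsilon\le1-\epsilon^2/2$, we obtain
$$\mathbb E\,(w(t)-m+1)^+\le\frac1\epsilon\exp\big((1-\epsilon)m(e^\epsilon-1)-\epsilon m\big)\le\frac{e^{-m\epsilon^2/2}}\epsilon=\frac1{\epsilon m^2}.$$

For each integer $i$, let $\mathcal E_i$ be the event that
$$\int_{2^i}^{2^{i+1}}(w(t)-m+1)^+\,dt>\epsilon2^i.$$
Only finitely many of these events can occur. By Markov's inequality,
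$$\Pr[\mathcal E_i]\le\frac1{\epsilon^2m^2}=\frac1{4m\ln m}.$$
A job affects both $\mathcal E_i$ and $\mathcal E_{i'}$ only if $2^{|i-i'|}<2/\epsilon\le\sqrt m$. So each event is mutually independent of all but at most $\log_2m$ of the others.

The Lovász local lemma [2] states that finitely many events of probability at most $\pi$, each mutually independent of all but at most $d$ others, can all be avoided if $e\pi(d+1)\le1$. This condition holds here. In an outcome that avoids every $\mathcal E_i$,
$$\int_0^t(w(t')-m+1)^+\,dt'\le\sum_{2^i\le t}\epsilon2^i\le2\epsilon t\qquad\text{for all }t>0.$$

Apply Lemma 3.8 to the intervals of all the jobs. No interval moves earlier, and disjoint intervals keep their order. The result is therefore a feasible 1-preemptive schedule. Job $j$ finishes by time $(1+2\epsilon)D'_j$, and Lemma 3.6(c) completes the proof. ∎

The lower bound of Section 3.2 carries over to the average completion time. Let $\mathcal G_d$ have $n$ jobs, and append $M$ jobs of length $1/M^2$ that succeed all of them. With unlimited preemption, the total completion time is at most $n+M+1$. In any $k$-preemptive schedule, it is at least $M\,T_d(m)$. Letting $M$ grow gives the following corollary.

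**Corollary 3.10** *Consider precedence-constrained jobs on $m$ identical machines, with or without release dates, and with objective $\sum C_j$ or $\sum w_jC_j$. For every $k\ge1$, the worst-case ratio of the optimal $k$-preemptive value to the optimal preemptive value is at least $\rho_m$. For $m\ge9$, it is at most the factor in Theorem 3.9. It therefore tends to $\frac e{e-1}$ as $m\to\infty$, uniformly in $k$.*
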